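# Optimal Cross-Platform Verification of Bosonic States and the Role of Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distant laboratories can compare their bosonic devices by estimating the inner product of the states they prepare. We determine the copy complexity of this task under a mean energy constraint, up to absolute constants and uniformly in the number of modes, the energy, and the accuracy. The optimal protocol tapers the total photon number and uses coordinated measurements on single copies. It improves the previous guarantees by a factor exponential in the number of modes, and no protocol based on local operations and classical communication saves more than a further constant. We also prove that coordination is necessary for nonadaptive measurements on single copies. For $m$ modes with large energy $E$ per mode, $\Theta(E^{m/2})$ copies are needed with shared randomness, and at least $E^{3m/5-o(1)}$ without it. A second protocol uses $O(E^{2m/3})$ copies and no shared randomness.

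## I. Introduction

When an experiment cannot be simulated, its output can still be checked against a second device [1]. The basic step is distributed inner product estimation (DIPE), in which two parties estimate $\operatorname{Tr}(\rho\sigma)$ by local operations and classical communication (LOCC). Anshu, Landau, and Liu [2] showed that accuracy $\varepsilon$ in dimension $d$ costs $\Theta(\varepsilon^{-2}+\sqrt d/\varepsilon)$ copies. For continuous-variable (CV) systems, an energy constraint takes the place of the dimension.

Wang [3] gave three CV-DIPE protocols for $m$ modes with mean energy at most $E$ per mode. The best of them uses
$$O\big(\varepsilon^{-2}+\varepsilon^{-1}(1+4mE/\varepsilon)^{m/2}\big)$$
copies. Tang *et al.* [4] analyzed coordinated homodyne detection. A report by Senge [5] lists, as a claim, an improvement of the base $1+4mE/\varepsilon$ to $e+4e(E-1/2)/\varepsilon$. It rests on a cutoff on the total photon number, which is also used in tomography [6]. These upper bounds locate the cutoff only up to a constant factor, as does a direct embedding of the hard instances of Ref. [2]. That constant changes the copy count by a factor exponential in $m$.

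Wang asked for the optimal complexity, and whether shared randomness provably helps when the measurement resources are fixed. The second question was also left open in finite dimensions in Ref. [2], where independent classical shadows give $O(d)$ copies. Shared randomness is known to help in state certification [7, 8]. The hard states for that task have inner products of order $1/d$, so they give no bound for DIPE at constant accuracy.

**Contributions.** We answer both questions. Theorem 3 gives the copy complexity of CV-DIPE up to absolute constants, and Corollary 4 gives its exact growth rate in $m$. Theorem 6 shows that nonadaptive single-copy measurements without shared randomness need $d^{3/5-o(1)}$ copies in dimension $d$. Proposition 5 shows that $O(d^{2/3})$ copies suffice. Corollary 7 transfers both bounds to bosonic states. We do not close the gap between $3/5$ and $2/3$.

**Organization.** Sec. II presents the optimal protocol and its converse. Sec. III treats independent measurements. Sec. IV compares the guarantees, and Sec. V lists what remains open. Proofs are in the Appendices.

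## II. CV-DIPE via Tapered Haar Measurements

### A. The CV-DIPE task

Let $\hat n$ be the total photon number operator of $m$ modes. The input class of Ref. [3] is
$$\mathcal C_{m,E}=\{\tau:\operatorname{Tr}(\hat n\tau)\le\nu\},\qquad \nu:=m(E-1/2).$$
Alice holds $N$ copies of $\rho$ and Bob holds $N$ copies of $\sigma$. For all $\rho,\sigma\in\mathcal C_{m,E}$, they must estimate $\operatorname{Tr}(\rho\sigma)$ within $\varepsilon$ with probability at least $2/3$. A median of $O(\ln(2/\delta))$ runs lowers the failure probability to $\delta$.

We consider the least such $N$ in three models.

- $N_{\rm LOCC}$ allows every LOCC protocol, including adaptive measurements on many copies.
- $N_{\rm sh}$ allows one arbitrary POVM per copy, all chosen in advance from a shared random seed. A referee receives the seed and the outcomes.
- $N_{\rm ind}$ is the same model with two independent seeds, one for each party. We call these protocols *independent*. A party may still correlate the settings of its own copies.

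Thus $N_{\rm LOCC}\le N_{\rm sh}\le N_{\rm ind}$. In statements about bosonic states we assume $\nu\ge1$ and $0<\varepsilon\le3/8$.

Let $P_j$ project onto $\hat n\le j$. Its rank is $D_j=\binom{m+j}{m}$. Define
$$q:=\frac{1-\sqrt{1-2\varepsilon}}2,\qquad \kappa:=\frac\nu q,\qquad k:=\lceil\kappa\rceil,\qquad \Lambda:=\min\Big\{\sqrt{D_k},\ \frac{\sqrt{D_{k-1}}}{k-\kappa}\Big\},\tag{1}$$
where the second entry is infinite if $k=\kappa$. Then $2q(1-q)=\varepsilon$, $\varepsilon/2\le q\le\min\{\varepsilon,1/4\}$, and $k\ge4$.

### B. Certified soft cutoff

For a Hermitian contraction $G$, define the *filtered inner product*
$$\mathcal T(G):=\operatorname{Tr}(\rho\,G\sigma G).$$
For an integer $K>\kappa$, set
$$w:=(1-\hat n/K)_+,\qquad q_K:=\nu/K,\qquad \Phi(x):=x+\min\{q_K,1-\sqrt x\}^2 .$$
Linear tapers of this kind come from nonparametric statistics [9]. The map $\Phi$ corrects for the discarded part of the inner product.

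**Proposition 1.** *For all $\rho,\sigma\in\mathcal C_{m,E}$ and $\hat x\in[0,1]$,*
$$|\Phi(\hat x)-\operatorname{Tr}(\rho\sigma)|\le 2q_K(1-q_K)+|\hat x-\mathcal T(w)|.$$
*The right side is at most $\varepsilon$ whenever $|\hat x-\mathcal T(w)|\le q(K-\kappa)/K$.*

The proof is in Appx. A 1.

### C. Filtered inner product estimation

**One filter.** Let $G$ be supported in the range of $P_j$. We adapt the flag construction of Ref. [3], with two new orthogonal states $|A\rangle$ and $|B\rangle$. The parties apply the channels
$$\rho\mapsto P_j\rho P_j+\operatorname{Tr}[(1-P_j)\rho]\,|A\rangle\langle A|,\qquad \sigma\mapsto G\sigma G+\operatorname{Tr}[(1-G^2)\sigma]\,|B\rangle\langle B|.\tag{2}$$
The outputs have dimension $D_j+2$ and inner product $\mathcal T(G)$.

By Theorem 6 of Ref. [2], nonadaptive single-copy measurements in shared Haar bases estimate the inner product of any two $d$-dimensional states within $\eta\in(0,1)$, with probability $2/3$, from $O(\eta^{-2}+\sqrt d/\eta)$ copies. Hence $\mathcal T(G)$ can be estimated within $\eta$, with failure probability $\delta$, from
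$$O\big((\eta^{-2}+\sqrt{D_j}/\eta)\ln(2/\delta)\big)\tag{3}$$
copies.

**Splitting the taper.** The cutoff must lie very close to $\kappa$, which leaves little room for statistical error. We compensate by using the small weight of $w$ on the highest levels, where most of the dimension lies. Let $\ell:=\lceil K/m\rceil$ and $L:=\lceil K/\ell\rceil$, and put
$$w_a:=\frac{(K-a\ell-\hat n)_+}{K},\qquad G_a^\pm:=\frac K{2\ell}(w_a-w_{a+1})\pm\frac14(w_a+w_{a+1}).$$
For $0\le a<L$, each $G_a^\pm$ is a contraction supported on $\hat n\le K-1-a\ell$. Since $\mathcal T$ is a real quadratic form, $w_0=w$, and $w_L=0$, polarization and telescoping give
$$\mathcal T(w)=\frac{2\ell}K\sum_{a=0}^{L-1}\big[\mathcal T(G_a^+)-\mathcal T(G_a^-)\big].\tag{4}$$

> **Algorithm 1. CV-DIPE via tapered Haar measurements**
>
> 1. If $\Lambda\ge\sqrt{D_k/2}$, set $K=k+\lceil k/m\rceil$. Otherwise set $K=k$. Let $\theta=q(K-\kappa)/(8\ell)$.
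> 2. For $0\le a<L$, use fresh copies to estimate each of $\mathcal T(G_a^\pm)$ within $\theta/(a+1)^2$, with failure probability $1/(12(a+1)^2)$.
> 3. Insert the estimates in Eq. (4) and clip the result to $[0,1]$, obtaining $\hat x$.
> 4. Return $\Phi(\hat x)$.

### D. Optimality

The converse uses superpositions of a fixed vector and a random vector, as in Ref. [2]. To reach the exact cutoff, we compare equal and opposite random components.

Let $|0\rangle$ be the vacuum and let $|1\rangle,|2\rangle,\dots$ be finitely many other Fock basis states. Take weights $p_i\ge0$ with $\|p\|_1\le1$ and independent uniform phases $z_i$. Define
$$|\psi_z\rangle:=\sqrt{1-\|p\|_1}\,|0\rangle+\sum_{i\ge1}\sqrt{p_i}\,z_i|i\rangle .$$

**Proposition 2.** *For every LOCC test on $N$ copies per party, the average acceptance probabilities on $(\psi_z,\psi_z)$ and on $(\psi_z,\psi_{-z})$ differ by at most $2N\|p\|_2$.*

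The proof, in Appx. A 2, uses the partial transpose relaxation of LOCC; see Ref. [10] for its use in property testing. Choosing $p$ to respect the energy constraint yields our first main result, proved in Appx. A 3.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $m\ge1$, $\nu\ge1$, and $0<\varepsilon\le3/8$,*
$$c\Big(\frac1{\varepsilon^2}+\frac\Lambda\varepsilon\Big)\le N_{\rm LOCC}\le N_{\rm sh}\le C\Big(\frac1{\varepsilon^2}+\frac\Lambda\varepsilon\Big).$$
*Algorithm 1 attains the upper bound.*

If $E-1/2\ge\varepsilon$, then $k\ge m$ and $D_k/D_{k-1}=1+m/k\le2$. The complexity is then
$$\Theta\Bigg(\frac1{\varepsilon^2}+\frac1\varepsilon\binom{m+k}{m}^{1/2}\Bigg),\qquad k=\Big\lceil\frac{m(2E-1)}{1-\sqrt{1-2\varepsilon}}\Big\rceil .$$

**Corollary 4.** *Fix $E>1/2$ and $\varepsilon\le3/8$. Let $t=(E-1/2)/q$ and $B(t)=(1+t)^{1+t}/t^t$. As $m\to\infty$, both $N_{\rm LOCC}$ and $N_{\rm sh}$ are $\Theta\big(m^{-1/4}B(t)^{m/2}\big)$.*

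Indeed, $k=mt+O(1)$, so Stirling's formula shows that $D_k$ and $D_{k-1}$ are both $\Theta(m^{-1/2}B(t)^m)$.

## III. CV-DIPE via Independent Measurements

We first study independent protocols for arbitrary states on $\mathbb C^d$ and then return to the energy constraint.

**Overlapping subsets of a dictionary.** The protocol fixes vectors $g_1,\dots,g_M\in\mathbb C^d$, with $M=\lceil d^{4/3}\rceil$. This *dictionary* is deterministic and must work for all inputs. Each party measures a private random subset of it, and the referee uses the intersection. Intersecting private choices are a standard device in simultaneous message protocols [11]. Below, $T=c_0\varepsilon d^{1/3}$, and $c_0,C_0$ are absolute constants.

> **Algorithm 2. DIPE via independent dictionary measurements**
>
> 1. Each party privately draws $I\subseteq\{1,\dots,M\}$, including each index independently with probability $d/M$.
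> 2. It completes the effects $g_ig_i^\dagger/(C_0d)$, $i\in I$, to a POVM with one extra outcome. It aborts if this is impossible.
> 3. It measures a Poisson number of copies with mean $C_0d/T$. It aborts if this number exceeds twice the mean.
> 4. The referee counts the number $Z$ of indices observed by both parties and returns $MT^2Z/d^2-1$.

**Proposition 5.** *For every $\varepsilon\in(0,1)$ and all $d\ge d_0(\varepsilon)$, there is a dictionary for which Algorithm 2 estimates the inner product of any two states on $\mathbb C^d$ within $\varepsilon$, with probability at least $2/3$. It uses $O(d^{2/3}/\varepsilon)$ copies.*

The proof is in Appx. B.

**Coordination is necessary.** No independent protocol reaches the rate $\sqrt d$.

**Theorem 6.** *Fix $\varepsilon<1/2$. Every independent protocol that estimates the inner product of arbitrary states on $\mathbb C^d$ within $\varepsilon$, with probability at least $2/3$, uses at least $d^{3/5-o(1)}$ copies per party.*

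The proof is in Appx. C. It moves continuously from nearly orthogonal to nearly equal pure states. Along the way it adds small correlated impurities, adapted to the protocol, that cancel the change seen by the referee. Adapting hard instances to the averaged Lüders channel of the measurements is an idea of Liu and Acharya [7]. Poissonization, masking by heavier outcomes, and moment matching come from classical distribution testing [12].

**Corollary 7.** *For fixed $m$ and $\varepsilon\le3/8$, as $E\to\infty$,*
$$N_{\rm sh}=\Theta(E^{m/2}),\qquad E^{3m/5-o(1)}\le N_{\rm ind}\le O(E^{2m/3}).$$
*For fixed $\varepsilon\le 3/8$ and fixed $E\ge E_0(\varepsilon)$, the ratio $N_{\rm ind}/N_{\rm sh}$ grows exponentially in $m$.*

To see this, note that every state supported on $\hat n\le\nu$ lies in $\mathcal C_{m,E}$. Theorem 6 therefore applies with $d=D_{\lfloor\nu\rfloor}$. For the upper bound, take $K=2k$ and apply Eq. (2) with $G=w$. Run Algorithm 2 at accuracy $q/2$ in dimension $D_{2k-1}+2$, and use Proposition 1. Both dimensions, and $\Lambda^2$, are $\Theta(E^m)$.

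As $m\to\infty$, the ratio is at least $[B(E-1/2)^{3/5}/B(t)^{1/2}]^m e^{-o(m)}$. The bracket exceeds one for large $E$, because $1+t\le B(t)\le e(1+t)$.

## IV. Comparison of CV-DIPE Protocols

| Protocol | Shared randomness | Growth in $E$ | Growth in $m$ |
|---|---|---|---|
| Displaced parity [3] | yes | $O(E^{2m})$ | $O(33000^m)$ |
| Haar, modewise cutoff [3] | yes | $O(E^{m/2})$ | $O((34m)^{m/2})$ |
| Total photon cutoff [5] | yes | $O(E^{m/2})$ | $O(7.95^m)$ |
| **Algorithm 1, optimal for LOCC** | yes | $\Theta(E^{m/2})$ | $\Theta(m^{-1/4}(5.34\ldots)^m)$ |
| Homodyne shadows [3] | no | $O(E^{3m})$ | |
| Shadows of Ref. [2] after a cutoff | no | $O(E^{m})$ | |
| **Algorithm 2** | no | $O(E^{2m/3})$ | |
| **Every independent protocol** | no | $\ge E^{3m/5-o(1)}$ | |

*Table I. Copies per party. The third column fixes $m$ and $\varepsilon$. The fourth compares the coordinated protocols at $E=3/2$ and $\varepsilon=0.18$.*

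**The gain is exponential in the number of modes.** Since $q\ge\varepsilon/2$, we have $B(t)<e+2e(E-1/2)/\varepsilon$. This is below the base of Ref. [5] for every $E>1/2$. For a fixed number of modes, Theorem 3 confirms that the Haar bound of Ref. [3] has the right order in $E\ge1$ and $\varepsilon$.

**The separation isolates shared randomness.** The models defining $N_{\rm sh}$ and $N_{\rm ind}$ allow the same POVMs and the same communication. They differ only in whether the two seeds are shared.

**Hardware costs are not counted.** Both algorithms measure all modes of one copy jointly. Like the Haar protocol of Ref. [3], they are much harder to implement than parity or homodyne detection.

## V. Conclusions

The cost of energy-constrained CV-DIPE is set by the number of Fock states with at most $m(2E-1)/(1-\sqrt{1-2\varepsilon})$ photons. Coordinated single-copy measurements attain this cost, and removing the coordination raises the exponent.

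The exact exponent for independent protocols lies in $[3/5,2/3]$ and remains unknown. Theorem 6 does not cover parties that adapt their measurements to their own earlier outcomes. The optimal dependence on the failure probability is also open.

## Appendix A: CV-DIPE via Tapered Haar Measurements

### 1. Proof of Proposition 1

We have $\sqrt{\mathcal T(G)}=\|\sqrt\rho\,G\sqrt\sigma\|_2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For $G\ge0$,
$$\sqrt{\mathcal T(G)}\le\|\sqrt\rho\sqrt G\|_2\,\|\sqrt G\sqrt\sigma\|_2\le\tfrac12\operatorname{Tr}[(\rho+\sigma)G].$$
Put $x=\mathcal T(w)$, $y=\mathcal T(1-w)$, and $s=\operatorname{Tr}(\rho\sigma)$. Adding the inequalities for $w$ and $1-w$ gives $\sqrt x+\sqrt y\le1$. Since $1-w\le\hat n/K$, also $\sqrt y\le q_K$. The triangle inequality now gives
$$|\sqrt s-\sqrt x|\le\sqrt y\le b:=\min\{q_K,1-\sqrt x\}.$$
Hence $s-\Phi(x)\le2b\sqrt x$. If $\sqrt x\ge b$, then $\Phi(x)-s\le2b\sqrt x$ as well. Otherwise $\Phi(x)-s\le2b^2$. Both $\sqrt x$ and $b$ are at most $1-b$, so
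$$|\Phi(x)-s|\le2b(1-b)\le2q_K(1-q_K).$$
The derivative of $\Phi$ is $1$ for $\sqrt x<1-q_K$ and $2-1/\sqrt x\in[0,1]$ for $\sqrt x>1-q_K$. Thus $\Phi$ is 1-Lipschitz, which proves the first claim. The second follows from
$$\varepsilon-2q_K(1-q_K)=2(q-q_K)(1-q-q_K)\ge q-q_K=q(K-\kappa)/K.\qquad\square$$

### 2. Proof of Proposition 2

Compress the accepting effect $\mathsf M$ to the finite-dimensional space that carries the inputs. Let $\Gamma$ transpose Bob's copies in the Fock basis. Both $\mathsf M$ and $1-\mathsf M$ are separable, so $0\le\mathsf M^\Gamma\le1$. The difference in acceptance probabilities is therefore at most $\frac12\|\Omega_+-\Omega_-\|_1$, where
$$\Omega_\pm=\mathbb E_z|\Psi_z^\pm\rangle\langle\Psi_z^\pm|,\qquad \Psi_z^\pm=\psi_z^{\otimes N}\otimes\psi_{\pm\bar z}^{\otimes N}.$$
We have $\Omega_-=U\Omega_+U$, where $U$ applies a sign $-1$ for each of Bob's copies outside the vacuum.

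Let $\Pi$ project onto the basis strings in which no index $i\ge1$ occurs on both sides. A union bound over the $N^2$ pairs of copies gives $\|(1-\Pi)\Psi_z^\pm\|\le N\|p\|_2$. Consequently,
$$\|\Omega_\pm-\Pi\Omega_\pm\Pi\|_1\le2N\|p\|_2.$$

Suppose a string contains the index $i$ exactly $a_i$ times on Alice's side and $b_i$ times on Bob's. Its amplitude depends on $z$ through $\prod_iz_i^{a_i-b_i}$. Thus $\Omega_+$ connects two strings only if all their differences $a_i-b_i$ agree.

In the range of $\Pi$ we have $a_ib_i=0$, so these differences determine every $b_i$. It follows that $\Pi\Omega_+\Pi$ commutes with $U$, and hence $\Pi\Omega_+\Pi=\Pi\Omega_-\Pi$. The triangle inequality finishes the proof. $\square$

### 3. Proof of Theorem 3

Write $f=k-\kappa\in[0,1)$.

**Lower bound.** Let $\pi_j$ be uniform on the Fock states with between $1$ and $j$ photons. For $j\ge2$, its mean photon number is strictly below $j$, and $\|\pi_j\|_2\le\sqrt{2/D_j}$. The mixture $\pi=f\pi_{k-1}+(1-f)\pi_k$ therefore has mean photon number strictly below $\kappa$, and $\|\pi\|_2\le2\sqrt2/\Lambda$.

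Choose $q'\in(q,2q]$ close enough to $q$ that the states $\psi_{\pm z}$ with $p=q'\pi$ lie in $\mathcal C_{m,E}$. The two input pairs of Proposition 2 have inner products $1$ and
$$(1-2q')^2=1-4q'(1-q')<1-2\varepsilon .$$
Accepting when the estimate is at least $1-\varepsilon$ separates the acceptance probabilities by $1/3$. Hence $N\ge1/(6\|p\|_2)\ge\Lambda/(34\varepsilon)$.

Next let $\sigma$ be the vacuum, and let $\rho$ be a mixture of the vacuum and a one-photon state. Both are admissible because $\nu\ge1$. The task is then to estimate the bias of a coin, which needs $\Omega(\varepsilon^{-2})$ samples.

**Correctness of Algorithm 1.** Since $\sum_{a\ge0}(a+1)^{-2}<2$, all estimates succeed with probability at least $2/3$. Eq. (4) then gives $|\hat x-\mathcal T(w)|\le8\ell\theta/K=q(K-\kappa)/K$, and Proposition 1 applies.

**Copy count.** For $1\le j\le K$ we have $D_j/D_{j-1}\ge1+m/K$. Also $(1+m/K)^\ell\ge1+m\ell/K\ge2$. Hence $D_{K-1-a\ell}\le2^{-a}D_{K-1}$. Summing Eq. (3) over $a$ gives
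$$N=O\big(L^6\theta^{-2}+\sqrt{D_{K-1}}/\theta\big),\qquad L\le\min\{m,K\}.\tag{A1}$$

*Case 1: $K=k+\lceil k/m\rceil$.* Here $K\le2k$, so $\ell/2\le K-\kappa\le2\ell$ and $q/16\le\theta\le q/4$. Moreover,
$$D_{K-1}\le(1+m/k)^{k/m}D_k\le2e\Lambda^2 .$$

*Case 2: $K=k$.* Here $f>0$, $\Lambda=\sqrt{D_{k-1}}/f$, and $2/f^2<D_k/D_{k-1}=1+m/k$. Thus $k<m$, $\ell=1$, and $\theta=qf/8$.

In both cases $K>\kappa$, and the second term of Eq. (A1) is $O(\Lambda/\varepsilon)$.

For the first term, put $u=\min\{m,k\}$ and $v=\max\{m,k\}$. Then $L\le2u$ and $1/\varepsilon\le k\le v$. In both cases $\theta^{-2}=O(v/\varepsilon^2)$, so the first term is $O(v^8/\varepsilon)$.

If $u\ge17$, then $D_k\ge\binom{v+17}{17}\ge v^{17}/17!$. Since $\Lambda^2\ge D_{k-1}\ge D_k/(2v)$, the first term is $O(\Lambda/\varepsilon)$.

If $u<17$, then $L=O(1)$. In Case 1 the first term is $O(\varepsilon^{-2})$. In Case 2 we have $1/\varepsilon\le k<17$ and $1/f\le\sqrt{1+m}\le\sqrt{D_{k-1}}$, so it is $O(\Lambda/\varepsilon)$. $\square$

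## Appendix B: Proof of Proposition 5

Draw the $g_i$ as independent standard complex Gaussian vectors, with $\mathbb Eg_ig_i^\dagger=1$. Set $a_i=g_i^\dagger\rho g_i$ and $b_i=g_i^\dagger\sigma g_i$, and define
$$T_0=2C_0\ln M,\qquad\phi(a)=T(1-e^{-a/T}),\qquad\phi_0(a)=\phi(\min\{a,T_0\}).$$
On $[0,\infty)$, both functions are nondecreasing and 1-Lipschitz, and $\phi(a)\le\min\{a,T\}$. Limits are taken as $d\to\infty$ with $\varepsilon$ fixed.

**Choosing the dictionary.** For a large constant $C_0$, the following hold together with positive probability. Here $\|\cdot\|$ is the operator norm.

(a) Every subset $I$ satisfies $\|\sum_{i\in I}g_ig_i^\dagger\|\le C_0(d+|I|\ln M)$.

(b) The random subset in Algorithm 2 satisfies $\|\sum_{i\in I}g_ig_i^\dagger\|\le C_0d$ with probability at least $0.99$.

(c) $\sup_{\rho,\sigma}\big|M^{-1}\sum_i\phi_0(a_i)\phi_0(b_i)-\mathbb E[\phi_0(a_1)\phi_0(b_1)]\big|=O(T_0\sqrt{d/M})=o(1)$.

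For fixed $I$, the Gaussian matrix bound [13, Thm. 4.4.5] gives $\|\sum_{i\in I}g_ig_i^\dagger\|=O(d+|I|+s)$, except with probability $4e^{-s}$. Taking $s=d+2|I|\ln M$ and a union bound proves (a) with probability $1-o(1)$. The random subset has at most $2d$ elements with probability $1-o(1)$. Taking $s=d$ and applying Markov's inequality over the dictionary proves (b) with probability $1-o(1)$.

For (c), symmetrize with independent signs $\epsilon_i$ and write $4xy=(x+y)^2-(x-y)^2$. The contraction principle [14, Thm. 4.12] states that an $A$-Lipschitz map vanishing at zero, applied to each coordinate, multiplies $\mathbb E\sup_t|\sum_i\epsilon_it_i|$ by at most $2A$. Apply it to the square on $[-2T_0,2T_0]$ and then to $\phi_0$. The expected supremum in (c) is at most
$$O(T_0/M)\,\mathbb E\Big\|\sum_i\epsilon_ig_ig_i^\dagger\Big\|=O(T_0\sqrt{d/M}).$$
The last step is Bernstein's inequality on a $1/4$-net of the unit sphere with $9^{2d}$ points, using $M\ge d$. Markov's inequality gives (c) with probability at least $1/2$. Fix a dictionary satisfying (a)–(c).

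**Bias.** By (a), the $j$th largest of the $a_i$ is at most $C_0d/j+T_0/2$. If it exceeds $T_0$, it is therefore at most $2C_0d/j$. Thus
$$\sum_{i:\,a_i>T_0}\phi(a_i)^2\le\sum_{j\ge1}\min\{T,2C_0d/j\}^2\le4C_0dT,$$
and the same holds for the $b_i$. Monotonicity gives
$$0\le\phi(a)\phi(b)-\phi_0(a)\phi_0(b)\le\phi(a)^2\mathbf 1_{a>T_0}+\phi(b)^2\mathbf 1_{b>T_0}.$$

Under the Gaussian law, $\mathbb E[a_1b_1]=1+\operatorname{Tr}(\rho\sigma)$ by Wick's formula, and the third moments of $a_1$ and $b_1$ are at most $6$. Since $0\le a-\phi_0(a)\le a^2(1/T_0+1/T)$, the expectation in (c) is $1+\operatorname{Tr}(\rho\sigma)+o(1)$. For small $c_0$ and large $d$, we conclude that all $\rho,\sigma$ satisfy
$$\Big|\frac1M\sum_i\phi(a_i)\phi(b_i)-1-\operatorname{Tr}(\rho\sigma)\Big|\le\frac{8C_0dT}M+o(1)\le\frac\varepsilon2.\tag{B1}$$

**Fluctuations.** Consider an ideal experiment in which each selected index receives an independent Poisson count, with mean $a_i/T$ for Alice and $b_i/T$ for Bob. It can be coupled to Algorithm 2 so that the two agree unless a party aborts. By (b), an abort has probability at most $0.02+o(1)$.

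In the ideal experiment, $Z$ is a sum of independent Bernoulli variables with means $(d/M)^2\phi(a_i)\phi(b_i)/T^2$. By Eq. (B1), the estimate has bias at most $\varepsilon/2$ and variance at most $3MT^2/d^2\le6c_0^2\varepsilon^2$. Chebyshev's inequality bounds the total failure probability by $24c_0^2+0.02+o(1)<1/3$. $\square$

## Appendix C: Proof of Theorem 6

Notation in this appendix is local. Fix $0<\gamma<1/20$, and suppose that a valid independent protocol uses $N\le d^{3/5-7\gamma}$ copies for arbitrarily large $d$. Constants may depend on $\gamma$ and $\varepsilon$. Set
$$n=d^{3/5-6\gamma},\quad r=d^{3/5-5\gamma},\quad\xi=d^{4\gamma-3/5},\quad y=d^{\gamma-4/5},$$
$$\lambda=d^{-1/5},\quad\beta=d^{1+\gamma},\quad b=\frac1{d\ln d}.$$
These parameters satisfy
$$r\xi\lambda yd=1,\quad r\xi=d^{-\gamma},\quad n\xi=r\beta y^2=d^{-2\gamma},\quad n\beta y^2=rdy^2=d^{-3\gamma},\quad ndy^2=d^{-4\gamma}.\tag{C1}$$

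### 1. Poissonization and derivative bounds

Every POVM on $\mathbb C^d$ has a density with respect to its trace measure. Diagonalizing the density refines the POVM to effects of rank one, so we may assume that each outcome carries a unit vector.

For Alice's seed $\omega$, let $\mu_\omega$ be the outcome law when a uniformly random one of her $N$ POVMs is applied to $1/d$. The outcome includes the label of that POVM. Its vector $u$ satisfies
$$\int uu^\dagger\,d\mu_\omega=1/d .\tag{C2}$$
For a matrix $R>0$, let Alice's *record* be a Poisson point process with intensity $nd\langle u|R|u\rangle\,d\mu_\omega$. This applies each of her POVMs to a Poisson number of copies of $R/\operatorname{Tr}R$, with mean $(n/N)\operatorname{Tr}R$. Define Bob's record, with vectors $v$, from a matrix $S>0$ in the same way.

The referee selects one outcome at random for each label. It accepts if no label is missing and the resulting estimate exceeds $1/2$. Let $F(R,S)$ be the acceptance probability. If $\operatorname{Tr}R,\operatorname{Tr}S\ge1/2$, a label is missing with probability at most $2Ne^{-d^\gamma/2}=o(1)$. Otherwise the referee simulates the original protocol on the normalized states.

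Write $D^{j,l}F$ for the derivative of order $j$ in $R$ and order $l$ in $S$. We extend it complex linearly to operators $\Theta$ on $(\mathbb C^d)^{\otimes(j+l)}$. Define
$$\widehat\Theta(u_1,\dots,u_j,v_1,\dots,v_l)=d^{j+l}\langle u_1\cdots v_l|\Theta|u_1\cdots v_l\rangle .$$
Let $\|\Theta\|_*^2$ be the mean of $|\widehat\Theta|^2$ when we first draw the seeds, and then draw all the vectors independently from the corresponding laws.

**Lemma 8.** *For $R,S\ge b$,*
$$|D^{j,l}F(R,S)[\Theta]|\le\sqrt{j!\,l!}\,(n\ln d)^{(j+l)/2}\|\Theta\|_* .$$
*Each further derivative in a direction $Z\ge0$, on either side, multiplies this bound by at most $2n\operatorname{Tr}Z$.*

*Proof.* Fix the seeds. The likelihood ratio of Alice's record under $R+X$ relative to $R$ is
$$\mathsf L_X=e^{-n\operatorname{Tr}X}\prod_{u\in\text{record}}\big(1+\widehat X(u)/\widehat R(u)\big).$$
The Poisson generating functional gives
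$$\mathbb E_R[\mathsf L_X\mathsf L_{X'}]=\exp\Big(n\int\widehat X\widehat{X'}/\widehat R\,d\mu_\omega\Big).$$
The same identity holds for Bob's independent record. Multiply the two identities and differentiate at zero. The second moment of the $(j,l)$ derivative of the joint likelihood ratio, applied to $\Theta$, is then a sum over $j!\,l!$ permutations of the arguments of $\widehat\Theta$.

Since $\widehat R,\widehat S\ge1/\ln d$, each summand is at most $(n\ln d)^{j+l}\int|\widehat\Theta|^2$ in modulus. Cauchy–Schwarz over the records and seeds proves the first claim, for any referee.

Replacing $R$ by $R+sZ$ adds an independent Poisson process of total intensity $sn\operatorname{Tr}Z$. The derivative in direction $Z$ is therefore $n\operatorname{Tr}Z\,(\widetilde F-F)$, where $\widetilde F$ belongs to a referee who first adds one independent point. The first claim applies to both $F$ and $\widetilde F$, and this step can be repeated. $\square$

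### 2. A path of input distributions

Let $\mu$ be the law of Alice's vector $u$, averaged over her seed. On Hermitian matrices, define
$$\mathcal L(Z)=d\int\langle x|Z|x\rangle\,xx^\dagger\,d\mu(x).$$
This map is self-adjoint and positive semidefinite for the Hilbert–Schmidt inner product. For a unit vector $x$ and a real number $\tau$, put
$$X_x=\xi\,xx^\dagger,\qquad Y_x=\lambda y\,(\mathcal L+\lambda)^{-1}(xx^\dagger),\qquad Y_x(\tau)=\tau Y_x+\tfrac12\beta\tau^2Y_x^2 .$$
Then $\|Y_x\|_2\le y$, and $Y_x(\tau)\ge-1/(2\beta)\ge-b$ for large $d$.

Let $J=\lceil1/\gamma\rceil$. Choose $c_0,\dots,c_J$ so that $\sum_\alpha c_\alpha p(\alpha)=p'(0)$ for all polynomials $p$ of degree at most $J$. Then $\sum_\alpha c_\alpha=0$. For smooth $f$, Taylor's theorem gives
$$\sum_{\alpha=0}^Jc_\alpha f(\alpha)=f'(0)+O\Big(\sup_{[0,J]}|f^{(J+1)}|\Big).\tag{C3}$$
Set $c_\tau=0$ for $\tau<0$, and let $c_*=\max_\alpha|c_\alpha|$.

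For $t\in[0,1]$, draw a Poisson process of triples $(x,\alpha,\tau)$, with integers $0\le\alpha\le J$ and $|\tau|\le J$, of intensity
$$r\,(2c_*^2-t^2c_\alpha c_\tau)\,d\mu(x).\tag{C4}$$
Let $V=\sum\alpha X_x$ and $W=\sum Y_x(\tau)$, summed over its points. Independently, draw standard complex Gaussian vectors $g,g'$ and set $h=tg+\sqrt{1-t^2}\,g'$. The unnormalized inputs are
$$R=gg^\dagger/d+V+b,\qquad S=hh^\dagger/d+W+3b .$$

**Positivity.** The sum of Eq. (C4) over $\alpha$ does not depend on $\tau$. Given only the pairs $(x,|\tau|)$, the signs $\epsilon_i$ of the nonzero $\tau$ are therefore independent and uniform.

Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+X}\le\operatorname{Tr}e^{H+\ln\mathbb Ee^X}$ for a fixed Hermitian $H$ and a random Hermitian $X$ [15, Cor. 3.3]. Iterating it and using $\ln\cosh A\le A^2/2$ gives
$$\mathbb E\operatorname{Tr}\exp\sum_i(\epsilon_iA_i-A_i^2/2)\le d .$$
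Taking $A_i=-\beta|\tau_i|Y_{x_i}$ yields $\mathbb E\operatorname{Tr}e^{-\beta W}\le d$. So the event $\mathcal E=\{W\ge-b\}$ satisfies
$$\mathbb P(\mathcal E^c)\le d\exp(-d^\gamma/\ln d).\tag{C5}$$

**The endpoints are distinguished.** Define
$$H_t(V,W)=\mathbf 1_{W\ge-2b}\;\mathbb E_{g,h}F(R,S),\qquad\varphi(t)=\mathbb E\,H_t(V,W),$$
where $H_t=0$ when the indicator vanishes. By Eq. (C1),
$$\mathbb E\operatorname{Tr}V=O(r\xi)=o(1),\qquad\mathbb E|\operatorname{Tr}W|=O\big(\sqrt{rdy^2}+r\beta y^2\big)=o(1).$$
On $\mathcal E$, the matrices $V+b$ and $W+3b$ are positive, and their traces tend to zero in probability. Hence $\operatorname{Tr}R\to1$, $\operatorname{Tr}S\to1$, and $\operatorname{Tr}(RS)\to t^2$ in probability. Since the protocol is valid and $\varepsilon<1/2$,
$$\varphi(1)-\varphi(0)\ge1/3-o(1).\tag{C6}$$

### 3. The derivative along the path

We show that $\varphi'(t)=o(1)$ uniformly on $(0,1)$, which contradicts Eq. (C6). The total mass of Eq. (C4) does not depend on $t$. Differentiating the series that defines the Poisson expectation therefore gives
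$$\varphi'(t)=\mathbb E\Big[\partial_tH_t(V,W)-2tr\int\sum_{\alpha,\tau=0}^Jc_\alpha c_\tau\,H_t\big(V+\alpha X_x,\,W+Y_x(\tau)\big)\,d\mu(x)\Big].\tag{C7}$$

**The Gaussian term.** Fix $V$ and $W\ge-2b$, so that $R,S\ge b$. Lemma 8 bounds the derivatives of $F$ uniformly on this region, which justifies the following steps. Let $e_1,\dots,e_d$ be the standard basis. Gaussian interpolation, written with Wirtinger derivatives, gives
$$\partial_tH_t=2\operatorname{Re}\sum_i\mathbb E\,\partial_{g_i}\partial_{\bar h_i}F=\frac2{d^2}\operatorname{Re}\sum_{i,j}\mathbb E\big[\bar g_j\,D^{1,1}F[e_ie_j^\dagger\otimes he_i^\dagger]\big].$$
Now integrate by parts, using $\mathbb E[\bar g_j\Psi]=\mathbb E[(\partial_{g_j}+t\,\partial_{h_j})\Psi]$. Let $\mathbb F=\sum_{i,j}e_ie_j^\dagger\otimes e_je_i^\dagger$ be the swap. We obtain
$$\partial_tH_t=\frac{2t}{d^2}\,\mathbb E\,D^{1,1}F[\mathbb F]+2\operatorname{Re}\,\mathbb E\big(D^{2,1}F[\Theta_1]+t\,D^{1,2}F[\Theta_2]\big),$$
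where
$$\Theta_1=d^{-3}\sum_{i,j}e_jg^\dagger\otimes e_ie_j^\dagger\otimes he_i^\dagger,\qquad\Theta_2=d^{-3}\sum_{i,j}e_ie_j^\dagger\otimes he_i^\dagger\otimes e_jh^\dagger .$$
Their kernels are
$$\widehat\Theta_1(u,u',v)=\langle g|u\rangle\langle u|u'\rangle\langle u'|v\rangle\langle v|h\rangle,\qquad\widehat\Theta_2(u,v,v')=\langle h|v'\rangle\langle v'|u\rangle\langle u|v\rangle\langle v|h\rangle .$$
In each squared modulus, the two Gaussian factors average to at most $2$. By Eq. (C2), each remaining factor then averages to $1/d$. Thus $\mathbb E\|\Theta_i\|_*^2\le2/d^2$, and Lemma 8 gives
$$\partial_tH_t=\frac{2t}{d^2}\,\mathbb E_{g,h}D^{1,1}F[\mathbb F]+O\Big(\frac{(n\ln d)^{3/2}}d\Big).\tag{C8}$$
The error is $o(1)$.

By Eq. (C8) and Lemma 8, the bracket in Eq. (C7) is always bounded by a polynomial in $d$. By Eq. (C5), the complement of $\mathcal E$ thus contributes $o(1)$ to $\varphi'(t)$.

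**The Poisson term.** On $\mathcal E$ we have $W+Y_x(\tau)\ge-2b$ for all real $\tau$. All indicators in Eq. (C7) then equal one, and Lemma 8 applies to
$$f(\alpha,\tau)=F\big(R+\alpha X_x,\,S+Y_x(\tau)\big),\qquad(\alpha,\tau)\in[0,J]^2 .$$
Eq. (C2) and the inequality $\langle v|Y|v\rangle^2\le\langle v|Y^2|v\rangle$ give $\|Y_x^{\otimes l}\|_*^2\le(dy^2)^l$. By Eq. (C1), up to constants, each derivative contributes the following factor:

- $d^{-2\gamma}\sqrt{\ln d}$ in the direction $Y_x$;
- $d^{-3\gamma}$ in the positive direction $\beta Y_x^2$;
- $d^{-2\gamma}$ in the positive direction $X_x$.

By the chain rule, $\partial_\tau^l$ is a bounded combination of terms with $l_1$ derivatives along $Y_x$ and $l_2$ along $\beta Y_x^2$, where $l_1+2l_2\ge l$. Hence $\partial_\alpha^j\partial_\tau^lf=O(d^{-\gamma(j+l)})$.

Apply Eq. (C3) first in $\alpha$ and then in $\tau$. Since $\gamma(J+1)>1$,
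$$\sum_{\alpha,\tau=0}^Jc_\alpha c_\tau f(\alpha,\tau)=D^{1,1}F(R,S)[X_x\otimes Y_x]+O(1/d).\tag{C9}$$

**Cancellation.** Insert Eqs. (C8) and (C9) in Eq. (C7), and use $r=o(d)$. This gives
$$\varphi'(t)=2t\,\mathbb E\big[\mathbf 1_{\mathcal E}\,D^{1,1}F(R,S)[\Theta_0]\big]+o(1),\qquad\Theta_0=\frac{\mathbb F}{d^2}-r\int X_x\otimes Y_x\,d\mu(x).$$
Because $r\xi\lambda yd=1$,
$$\widehat\Theta_0(u,v)=\operatorname{Tr}\big[vv^\dagger\big(\mathrm{id}-(\mathcal L+\lambda)^{-1}\mathcal L\big)(uu^\dagger)\big]=\langle u|Z_v|u\rangle,\qquad Z_v:=\lambda(\mathcal L+\lambda)^{-1}(vv^\dagger).$$
The seeds are independent, so $u$ has law $\mu$ even after conditioning on $v$. This is the only place where their independence is used. It gives
$$\|\Theta_0\|_*^2=\frac1d\,\mathbb E_v\operatorname{Tr}[Z_v\,\mathcal L(Z_v)]\le\frac1d\sup_{s\ge0}\frac{\lambda^2s}{(s+\lambda)^2}=\frac\lambda{4d}.$$
By Lemma 8,
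$$|\varphi'(t)|\le n\ln d\,\sqrt{\lambda/d}+o(1)=d^{-6\gamma}\ln d+o(1)=o(1).$$
This contradicts Eq. (C6). Since $\gamma$ can be arbitrarily small, the theorem follows. $\square$
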